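# The Exact Price of Stale Error Compensation in Federated Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Li (2022) found that their convergence bound for error feedback (EF) deteriorates when only $m$ of $n$ clients take part in each round. They attributed the loss to stale error accumulators. We determine how much loss is unavoidable. We allow all randomized algorithms, with unlimited client memory and arbitrary encodings, in which an active client computes $K$ stochastic gradients and uploads $d/\omega$ bits. For identically distributed data, small target accuracy and high dimension, we characterize what is attainable on **every participation schedule**, up to absolute constants. A client that appears $s$ times in a window of rounds contributes $Ks\min\{1,s/\omega\}$ effective samples. Reaching an $\epsilon$-stationary point takes $\Theta(L\Delta/\epsilon^2)$ disjoint windows with $\sigma^2/\epsilon^2$ effective samples each. EF with restarts attains this limit without knowing the schedule in advance.

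For uniform client sampling, the optimal number of rounds is

$$\Theta\Big(\frac{L\Delta}{\epsilon^2}\Big[1+\tau+\min\Big\{\omega\tau,\ \sqrt{\frac nm}\sqrt{\omega\tau}\Big\}\Big]\Big),\qquad \tau=\frac{\sigma^2}{mK\epsilon^2}.$$

Staleness is therefore an information-theoretic obstacle, even when all clients are identical. At its worst it multiplies the number of rounds by $\Theta(\min\{\omega,\sqrt{n/m}\})$. It disappears at very high accuracy, or when sampled clients stay for long enough sessions.

## 1 Introduction

In federated learning (FL), a server and $n$ clients seek a stationary point of

$$f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad \theta\in\mathbb R^d, \tag{1}$$

where client $i$ can compute stochastic gradients of the non-convex loss $f_i$. We study the interaction of two constraints.

- **Communication cost.** An upload is too short to describe a gradient accurately.
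- **Partial participation (PP).** A client works only in some rounds and may be absent for a long time between them.

**Error feedback and staleness.** With EF, a client stores what it failed to transmit and adds it to its next update. Under PP, the model may have moved by the time the client returns. Li and Li (2022) analyzed this situation for their method Fed-EF. Their bound on the squared gradient norm carries an extra factor $\sqrt{n/m}$, which they ascribed to *stale error compensation*. They also observed that erasing old errors helps in experiments, but cautioned that it introduces a bias.

An upper bound for one method cannot show that staleness is a real obstacle. A client could encode its history in some other way, correct old information with new queries, or train ahead of the server.

**Our contributions.** We answer two questions. *(i) How much does staleness cost the best possible algorithm? (ii) How long should a client keep untransmitted information?*

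- We prove a lower bound for every participation schedule (Theorem 1). It places no span or zero-respecting condition on the algorithm and no condition on the encoding. It holds for identical clients with additive Gaussian noise.
- We match it, up to absolute constants, by EF with restarts (Theorem 2). Erasing all client memory at each model update therefore costs only a constant factor.
- We deduce the optimal round complexity under random sampling with any session length (Theorem 3). Under uniform sampling, the result extends to moderately heterogeneous data (Theorem 4).

The main technical step is a hard function whose next descent direction stays hidden until some client has *constant correlation* with the current one. We combine it with an information bound for adaptive clients that have memory.

## 2 Background and Related Work

**Error feedback under partial participation.** EF originates with Seide et al. (2014) and was analyzed by Stich et al. (2018) and Karimireddy et al. (2019). Guarantees under PP are known for Fed-EF (Li and Li, 2022), EF21-PP (Fatkhullin et al., 2021), SCAFCOM (Huang et al., 2024) and SA-PEF (Redie et al., 2026). These are upper bounds for particular methods. Retaining sampled clients for several rounds was proposed as a systems technique by He et al. (2023).

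**Lower bounds for compressed optimization.** Non-convex lower bounds usually build on the chain functions of Carmon et al. (2020) and Arjevani et al. (2023). Huang et al. (2022) treated zero-respecting methods with a worst-case compressor.

The closest results are those of Tyurin et al. (2024) and Tyurin (2025b). For always-available workers, they identify the term that we write as $\sqrt{\omega\tau}$. Their lower bounds track the discovery of coordinates under random sparsification. The first requires queries to be made at points computed by the server. The second permits local queries by zero-respecting methods and loses logarithmic factors. Tyurin (2025a) treats arbitrary computation schedules when communication is free.

**Estimation with few bits.** Bit-level lower bounds for distributed mean estimation are due to Zhang et al. (2013) and Braverman et al. (2016), among others. We adapt the Fisher information method of Barnes et al. (2020), and pass to mutual information by a logarithmic Sobolev inequality as in Aras et al. (2019). Acharya et al. (2021) prove bit-level bounds for convex optimization. In their model each gradient passes through a channel once, so it cannot be stored and sent later as in EF.

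## 3 Fed-EF-R: Error Feedback with Restarts

A *schedule* is a sequence $\mathcal M_1,\dots,\mathcal M_T\subseteq[n]$ of sets of active clients. When active, client $i$ makes $K_i\ge1$ gradient queries and uploads $B_i$ bits. Let $L$ be the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance and $\epsilon$ the target gradient norm. We write

$$\omega_i=\max\{1,d/B_i\},\qquad D=\frac{L\Delta}{\epsilon^2},\qquad \nu=\frac{\sigma^2}{\epsilon^2},\qquad Q=2+\sum_{t=1}^T\sum_{i\in\mathcal M_t}K_i .$$

### 3.1 A Randomized Sign Compressor

We take signs of random projections, an idea used for mean estimation by, e.g., Vargaftik et al. (2021).

**Definition 1 (Projected Sign).** Let $b_i=\lfloor\min\{B_i,d\}/2\rfloor\ge1$ and $\delta_i=(1+\pi d/(2b_i))^{-1}$. Given $z\in\mathbb R^d$, draw fresh independent vectors $\gamma_1,\dots,\gamma_{b_i}\sim N(0,I_d)$ from randomness shared with the server. Independently, round $\|z\|$ without bias to a neighboring integer multiple $\hat r$ of $\sigma$. Set

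$$\mathcal C_i(z)=\delta_i\,\hat r\,\frac{\sqrt{\pi/2}}{b_i}\sum_{l=1}^{b_i}\operatorname{sign}(\langle\gamma_l,z\rangle)\,\gamma_l .$$

The message holds $b_i$ signs and the integer $\hat r/\sigma$, written in $b_i$ bits. If this integer does not fit, the client sends zeros. We analyze the ideal operator $\mathcal C_i$ and bound the probability of overflow separately.

**Proposition 1.** *We have $1/\delta_i\le6\omega_i$, and*

$$\mathbb E\,\mathcal C_i(z)=\delta_iz,\qquad \mathbb E\|\mathcal C_i(z)\|^2\le\delta_i(\|z\|^2+\sigma^2),\qquad \mathbb E\|z-\mathcal C_i(z)\|^2\le(1-\delta_i)\|z\|^2+\delta_i\sigma^2 .$$

*Proof.* The first claim follows from $d/b_i\le3\omega_i$. The case $z=0$ is trivial. Otherwise, the vectors $\sqrt{\pi/2}\operatorname{sign}(\langle\gamma_l,z\rangle)\gamma_l$ are independent, with mean $z/\|z\|$ and second moment $\pi d/2$. Their average has second moment at most $1/\delta_i$. Since $\mathbb E\hat r=\|z\|$ and $\mathbb E\hat r^2\le\|z\|^2+\sigma^2$, the next two claims follow. Expanding the square gives the last. ∎

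### 3.2 Fed-EF-R Algorithm

The algorithm runs EF in epochs, during which the model is held fixed. The server counts how many gradients have been delivered in expectation. When this count is large enough, it takes a step and all errors are discarded.

> **Algorithm 1 (Fed-EF-R).** Set $r=1$, $\theta_1=0$, $Y=0$, $Z=0$ and $J=\lceil80D\rceil$. In each round $t$:
>
> 1. Each client $i\in\mathcal M_t$ receives $(r,\theta_r)$. If this is its first appearance in epoch $r$, it sets $e_i=0$ and $s_i=0$.
> 2. It increases $s_i$ by one and computes the sum $g$ of $K_i$ stochastic gradients at $\theta_r$.
> 3. It sends $c_i=\mathcal C_i(e_i+g)$ and sets $e_i\leftarrow e_i+g-c_i$.
> 4. The server, which also tracks $s_i$, sets $Y\leftarrow Y+\sum_{i\in\mathcal M_t}c_i$ and $Z\leftarrow Z+\sum_{i\in\mathcal M_t}K_i\big(1-(1-\delta_i)^{s_i}\big)$.
> 5. If $Z\ge80\nu$, it sets $\theta_{r+1}=\theta_r-Y/(2LZ)$, resets $Y$ and $Z$ to zero, and increases $r$ by one.
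>
> After $J$ epochs, output $\hat\theta$ drawn uniformly from $\theta_1,\dots,\theta_J$.

**Comparison with prior work.** Step 3 is the usual EF update, and discarding errors is a variant of the restarting heuristic of Li and Li (2022, Section 5.4). Here the mean of the discarded error is parallel to the local gradient, so division by $Z$ compensates for it. Collecting several messages at a fixed model follows Tyurin et al. (2024).

## 4 Theoretical Results

**Assumption 1 (Smoothness).** The function $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Bounded variance).** A query by client $i$ at $\theta$ uses fresh independent randomness and returns an unbiased estimate of $\nabla f_i(\theta)$ with variance at most $\sigma^2$. Moreover, $\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\sigma_g^2$ for all $\theta$.

In this section $\sigma_g=0$. The lower bounds therefore also hold for every larger $\sigma_g$, and when each $f_i$ is required to be $L$-smooth.

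**Assumption 3 (Parameter regime).** For a sufficiently large absolute constant $C_0$,

$$D\ge C_0,\qquad \nu\ge C_0\max_iK_i\omega_i,\qquad d\ge C_0D\log(DQ),\qquad \min_iB_i\ge D+C_0\log Q .$$

The first two conditions say that $\epsilon$ is small. For fixed compression ratios $\omega_i>1$, the last two say that $d$ is large.

**Definition 2 (Federated algorithm).** In round $t$, each client $i\in\mathcal M_t$ makes $K_i$ adaptive queries at arbitrary points and then sends a string of $B_i$ bits. Its actions are arbitrary measurable functions of its entire history, all messages from earlier rounds, the whole schedule, and private and shared randomness. Inactive clients make no queries. After round $T$, the server computes $\hat\theta$ from the messages, the schedule and its randomness.

Downlink communication and client memory are thus free. The class contains both variants of Fed-EF, with any compressor whose output fits in the bit budget.

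**Definition 3 (Effective sample size).** A *window* is an interval $I$ of rounds. If client $i$ is active in $s_i(I)$ of these rounds, set

$$\Phi(I)=\sum_{i=1}^nK_i\,s_i(I)\min\Big\{1,\frac{s_i(I)}{\omega_i}\Big\}. \tag{2}$$

The *capacity* $\mathcal N$ of the schedule is the largest number of disjoint windows with $\Phi(I)\ge\nu$.

### 4.1 A Lower Bound for Every Algorithm and Every Schedule

**Theorem 1 (Lower bound).** *There is an absolute constant $c_0>0$ and a distribution over functions satisfying Assumption 1, depending only on $(d,L,\Delta,\epsilon)$, with the following property. Draw $f$ from this distribution, and let every client have $f_i=f$ and the oracle $\nabla f(\theta)+N(0,\sigma^2I_d/d)$. If Assumption 3 holds and $\mathcal N\le c_0D$, then every federated algorithm satisfies*

$$\mathbb P\big(\|\nabla f(\hat\theta)\|\ge2\epsilon\big)\ge0.8 .$$

### 4.2 Convergence of Fed-EF-R: Optimality on Every Schedule

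**Theorem 2 (Fed-EF-R).** *Let Assumptions 1 and 2 hold with $\sigma_g=0$. Suppose that $\nu\ge K_i\omega_i$ and $\min\{B_i,d\}\ge C_0\log Q$ for all $i$. If $\mathcal N\ge1920\lceil80D\rceil$, then Algorithm 1 finishes within the schedule and*

$$\mathbb P\big(\|\nabla f(\hat\theta)\|\le\epsilon\big)\ge0.8 .$$

**Discussion.** Under Assumption 3, a capacity of order $L\Delta/\epsilon^2$ is both necessary and sufficient. The lower bound lets the algorithm be designed for the given schedule, whereas Algorithm 1 sees the schedule one round at a time.

Formula (2) gives the value of client memory. A client seen once in a window delivers a fraction $1/\omega_i$ of the value of its samples. This fraction grows linearly with the number of visits until it reaches one. Only visits within the same window count. This is the precise sense in which stored information becomes stale.

### 4.3 Optimal Round Complexity Under Partial Client Participation

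Let $K_i=K$ and $B_i=B$, so that $\omega_i=\omega$. Divide time into sessions of $\ell$ rounds. For each session, draw an independent uniform set of $m$ clients, who are active throughout it. The case $\ell=1$ is the sampling model of Li and Li (2022).

Let $T^\star$ be the least number of rounds in which some federated algorithm achieves $\|\nabla f(\hat\theta)\|\le\epsilon$ with probability at least $2/3$, on every instance with $\sigma_g=0$. Define

$$\tau=\frac{\sigma^2}{mK\epsilon^2},\qquad S_\star=\max\Big\{\tau,\ \sqrt{\omega\tau},\ \min\Big\{\frac{\omega\tau}{\ell},\ \sqrt{\frac nm}\sqrt{\omega\tau}\Big\}\Big\}.$$

**Theorem 3 (Partial participation).** *If Assumption 3 holds with $Q=2+C_0mKD(1+S_\star)$, then*

$$T^\star=\Theta\Big(\frac{L\Delta}{\epsilon^2}(1+S_\star)\Big)$$

*with absolute constants. Algorithm 1 attains this bound.*

For $\ell=1$ there are three regimes.

| Range of $\tau$ | Order of $T^\star/D$ | Meaning |
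|---|---|---|
| $\tau\le \frac{n}{m\omega}$ | $1+\omega\tau$ | Client memory gives no gain over unbiased compression |
| $\frac{n}{m\omega}\le\tau\le\frac{n\omega}{m}$ | $\sqrt{n/m}\,\sqrt{\omega\tau}$ | Memory helps, but staleness limits the gain |
| $\tau\ge\frac{n\omega}{m}$ | $\tau$ | The full-precision rate is attained |

**Effect of stale error compensation.** Compare sampling $m$ of $n$ clients with using $m$ permanent clients. Both systems compute and send the same amount per round, and without a bit limit they are equivalent. With a bit limit, the permanent clients need $\Theta(D(1+\tau+\sqrt{\omega\tau}))$ rounds. By Theorem 3, the ratio of the two complexities is always $O(\min\{\omega,\sqrt{n/m}\})$, and it has exactly this order when $\tau\asymp\omega$. At that accuracy, compression costs the permanent clients only a constant factor.

**Remark 1.** Our factor $\sqrt{n/m}$ multiplies the number of rounds. In Theorem 4 of Li and Li (2022), it multiplies a $T^{-1/2}$ rate, which amounts to a factor $n/m$ in rounds. The unavoidable loss is thus smaller than their bound suggests, and it vanishes once $\tau\ge n\omega/m$.

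**Remark 2.** A better sampling rule can remove the loss. If $\ell\ge\min\{\omega,\sqrt{\omega\tau}\}$, then Theorem 3 gives the complexity of permanent clients for every $n$.

## 5 Heterogeneous Data in Fed-EF-R

Under uniform sampling, restarts cause no bias even when the clients differ.

**Theorem 4 (Heterogeneous data).** *Consider the setting of Section 4.3 with $\ell=1$, under Assumptions 1 and 2 with any $\sigma_g$. Replace $\sigma^2$ by $\bar\sigma^2=\sigma^2+6K\omega\sigma_g^2$ in Definition 1 and in the definitions of $\nu$, $\tau$ and $S_\star$. If $\nu\ge K\omega$ and $\min\{B,d\}\ge C_0\log(nQ)$, then Algorithm 1 finds an $\epsilon$-stationary point with probability at least $0.8$ in $O(D(1+S_\star))$ rounds.*

Under these conditions and Assumption 3, the complexity in Theorem 3 for $\ell=1$ therefore remains optimal whenever $\sigma_g^2=O(\sigma^2/(K\omega))$.

## 6 Conclusion

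The capacity of a participation schedule determines, up to constants, what any algorithm with short uploads can achieve on identically distributed data. Staleness is an intrinsic cost, and error feedback with restarts pays no more than this cost.

The characterization is proved under Assumption 3 and for oracles with fresh noise at every query. It leaves open the optimal rate for very short messages, for low noise, and for large heterogeneity. Our algorithm uses a randomized compressor, and we do not claim that deterministic TopK or Sign attains the same bound.

# Appendix

## A Proofs of the Theoretical Results

Sections A.1 and A.2 prove Theorems 1 and 2, using the lemmas of Section A.3. Sections A.4 and A.5 treat random sampling and heterogeneous data. The letter $C$ denotes absolute constants that may change from line to line. They do not depend on $C_0$, which is chosen last.

Since $\min\{1,s/\omega_i\}$ is nondecreasing in $s$, disjoint windows $I_1,\dots,I_k$ contained in a window $I$ satisfy

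$$\Phi(I)\ge\Phi(I_1)+\dots+\Phi(I_k). \tag{3}$$

We also use two standard facts about a uniform point $u$ on the unit sphere of $\mathbb R^k$, $k\ge3$. For $x\ne0$ and $t>0$ (Ball, 1997),

$$\mathbb P(\langle u,x\rangle\ge t)\le\exp\big(-kt^2/(2\|x\|^2)\big). \tag{4}$$

For a positive $C^1$ function $p$ with spherical gradient $\nabla_{\mathbb S}\,p$ (Bakry and Émery, 1985),

$$\mathbb E\Big[p\log\frac{p}{\mathbb Ep}\Big]\le\frac1{2(k-2)}\,\mathbb E\frac{\|\nabla_{\mathbb S}\,p\|^2}{p}. \tag{5}$$

### A.1 Proof of Theorem 1: Lower Bound

A standard chain of length $N$ exposes the direction $u_{j+1}$ once $\langle u_j,x\rangle$ exceeds a constant. Queries may have norm of order $\sqrt N$, so a correlation of order $1/\sqrt N$ with $u_j$ is enough. Such a correlation requires too few bits for our purpose. We add a gate that forces constant correlation.

**The hard function.** Fix $C^\infty$ functions $\alpha,\beta,\phi:\mathbb R\to[0,1]$ with compactly supported derivatives, such that:

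- $\alpha$ is nondecreasing, equals $0$ on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$;
- $\beta$ is nondecreasing and $\beta'>0$ on $[-1,3]$;
- $\phi$ is nondecreasing on $(-\infty,2]$, $\phi'>0$ on $[-1,2]$, and $\phi=0$ on $[3,\infty)$.

Put $\psi(y)=\alpha(y/2)$, $\chi=1-\psi$, and

$$\Lambda=\frac{3e^2}{\min_{[-1,2]}\phi'},\qquad \Lambda'=\frac{4+\Lambda\max|\phi'|}{\min_{[-1,3]}\beta'} .$$

Given orthonormal $u_1,\dots,u_N\in\mathbb R^d$, write $y_k=\langle u_k,x\rangle$ and $y_0=2$. For $0\le j\le N$, define

$$A_j=\Lambda'\sum_{k=1}^{j-1}\beta(y_k)\alpha(y_{k+1}),\qquad p_j=\sum_{k=1}^j\psi(y_{k-1})\phi(y_k),\qquad P_j=\Lambda(1-e^{-p_j}),$$

$$G_j=\tfrac12\|x\|^2-A_j,\qquad \Gamma_j=\chi\big(\|\nabla G_j\|^2/M^2\big),$$

$$F_j(x)=\tfrac12\|x\|^2-\chi\big(\|x\|^2/R^2\big)\,(A_j+\Gamma_jP_j). \tag{6}$$

The function $F_j$ involves only $u_1,\dots,u_j$. The term $A_j$ raises coordinates that precede a large one. The term $P_j$ exposes a new direction, and $\Gamma_j$ is the gate. Lemma A.1 fixes the absolute constants $M$, $R/\sqrt N$, $\rho$ and $C_1\ge1$. We say that $x$ *hits* $j$ if

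$$\langle u_j,x\rangle\ge1\quad\text{and}\quad \operatorname{dist}\big(x,\operatorname{span}(u_1,\dots,u_{j-1})\big)\le\rho .$$

Take $N=\lfloor D/(4C_1^2)\rfloor$, draw the orthonormal frame uniformly, and set

$$f(\theta)=\frac{4C_1\epsilon^2}{L}\,F_N\Big(\frac{L\theta}{2C_1\epsilon}\Big).$$

By Lemma A.1(a), $f$ satisfies Assumption 1. In the variable $x=L\theta/(2C_1\epsilon)$ we have $\nabla f(\theta)=2\epsilon\nabla F_N(x)$. The oracle is therefore equivalent to

$$\nabla F_N(x)+\varsigma\xi,\qquad \xi\sim N(0,I_d),\qquad \varsigma^2=\nu/(4d).$$

We must show that the output satisfies $\|\nabla F_N(\hat x)\|\ge1$ with probability at least $0.8$.

**Reductions.** A query with $\|x\|>2R$ returns $x+\varsigma\xi$, which the client can simulate. We may thus assume that all queries have norm at most $2R$. By conditioning on its random seeds, we may assume that the algorithm is deterministic.

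Within a round, we process the clients in index order. Each makes its queries and then writes its message, which other clients can read from the next round on.

**An auxiliary run.** Maintain a *level*, initially $1$. If a query is made at level $j<N$ and hits $j$, raise the level to $j+1$. Then answer the query by $\nabla F_{j'}(x)+\varsigma\xi$, where $j'$ is the current level. The level rises at most once per query.

Let $\mathcal B$ be the event that a query or output $x$ with $\|x\|\le2R$, issued at some level $j$, has $\langle u_k,x\rangle\ge1/2$ for some $k>j$. Whether a given query is issued at level $j$, and its value if so, are determined by $u_1,\dots,u_j$ and the noise. Given these, each later $u_k$ is uniform on the unit sphere of a space of dimension $d-j\ge d/2$. By (4) and Assumption 3,

$$\mathbb P(\mathcal B)\le QN\exp\big(-d/(64R^2)\big)\le0.1 .$$

Outside $\mathcal B$, the auxiliary run coincides with the true run driven by the same noise. Indeed, a query at level $j$ that does not hit $j$ is answered correctly by Lemma A.1(c). A query that hits $j<N$ has $y_{j+1}<1/2$, so it does not hit $j+1$, and Lemma A.1(c) applies with $j+1$. At level $N$ all answers are correct.

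If $\mathcal B$ does not occur and level $N$ is never reached, the output has $\|\hat x\|>2R$ or $\langle u_N,\hat x\rangle<1/2$. Lemma A.1(b) then gives $\|\nabla F_N(\hat x)\|\ge1$. It remains to show that level $N$ is reached with probability at most $0.1$.

**Counting levels.** Let $t_j$ be the round in which level $j$ is reached, with $t_1=1$ and $t_j=\infty$ if this never happens. Let $c_1$ be the constant of Lemma A.3. Call $j<N$ *slow* if $t_{j+1}=\infty$ or $\Phi([t_j,t_{j+1}-1])\ge c_1\nu$.

Let $\mathcal F_j$ be generated by $u_1,\dots,u_{j-1}$ and all answers given at levels below $j$. Condition on $\mathcal F_j$, with $t_j<\infty$. The state of the algorithm on reaching level $j$ is then fixed. The vector $u_j$ is uniform on the unit sphere orthogonal to $u_1,\dots,u_{j-1}$, and future noise is fresh.

Let $t'\in[t_j,T]$ be the last round with $\Phi([t_j,t'-1])<c_1\nu$. If $j$ is not slow, then some query hits $j$ by the end of round $t'$. Until the level rises, the run is the level-$j$ experiment of Section A.3. Lemma A.3 therefore gives

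$$\mathbb P(j\text{ is slow}\mid\mathcal F_j)\ge1/2 .$$

This also holds when $t_j=\infty$. The event that $j$ is slow belongs to $\mathcal F_{j+1}$. By the Azuma–Hoeffding inequality, at least $(N-1)/4$ levels are slow, except with probability at most $e^{-(N-1)/8}\le0.1$.

If level $N$ is reached, the slow levels give disjoint windows with $\Phi\ge c_1\nu$. Merging them in consecutive groups of $1/c_1$ and using (3), we see that there are fewer than $(\mathcal N+1)/c_1$ of them. Take $c_0=c_1/(32C_1^2)$. For $\mathcal N\le c_0D$ and $D\ge C_0$, we have $(\mathcal N+1)/c_1\le(N-1)/4$. Hence level $N$ is reached with probability at most $0.1$. ∎

### A.2 Proof of Theorem 2: Fed-EF-R

**Number of epochs.** After $s$ appearances in an epoch, client $i$ has contributed

$$Z_i(s)=K_i\sum_{l=1}^s\big(1-(1-\delta_i)^l\big)$$

to the counter $Z$. For $l\le s$ we have $1-(1-\delta_i)^l\ge\frac12\min\{1,\delta_il\}\ge\frac l{2s}\min\{1,\delta_is\}$. With Proposition 1, this gives $\sum_iZ_i(s_i(I))\ge\Phi(I)/24$.

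While the algorithm is running, every window with $\Phi(I)\ge1920\nu$ therefore contains the last round of an epoch. By (3), there are $J$ disjoint windows of this kind, so the algorithm finishes. The epoch boundaries depend only on the schedule.

**Descent.** Consider first the ideal compressor. Condition on $\theta_r$, and write $h=\nabla f(\theta_r)$ and $\hat g=Y/Z$ at the end of epoch $r$. The clients act independently within the epoch. By Lemma A.4, together with $Z\ge80\nu$ and $K_i\omega_i\le\nu$,

$$\mathbb E\hat g=h,\qquad \mathbb E\|\hat g-h\|^2\le\frac{\epsilon^2}{10}+\|h\|^2 . \tag{7}$$

Smoothness gives

$$\mathbb Ef(\theta_{r+1})\le f(\theta_r)-\frac{\|h\|^2}{2L}+\frac{\mathbb E\|\hat g\|^2}{8L}\le f(\theta_r)-\frac{\|h\|^2}{4L}+\frac{\epsilon^2}{80L}.$$

Summing over the epochs,

$$\frac1J\sum_{r=1}^J\mathbb E\|\nabla f(\theta_r)\|^2\le\frac{4L\Delta}{J}+\frac{\epsilon^2}{20}\le\frac{\epsilon^2}{10}. \tag{8}$$

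By Markov's inequality, the ideal run fails with probability at most $0.1$.

**Overflow.** We have $J\le Q$ and $\epsilon\le\sigma$, so (8) gives $\mathbb E\|\nabla f(\theta_r)\|^2\le Q\sigma^2$ for $r\le J$. In Lemma A.4 we have $w_lK_i\le lK_i\le Q$. Every compressor input $z$ thus satisfies $\mathbb E\|z\|^2\le4Q^3\sigma^2$.

Overflow requires $\|z\|>(2^{b_i}-1)\sigma$, and there are at most $Q$ messages. Its probability is at most $4Q^4/\min_i(2^{b_i}-1)^2\le0.1$. Without overflow, the actual and ideal runs coincide. ∎

### A.3 Intermediate Lemmas

**Lemma A.1.** *There are absolute constants $M$, $R/\sqrt N$, $\rho$ and $C_1$ such that the following hold for all $x$ and all $1\le j\le N$.*

*(a) $F_N$ is $C_1$-smooth and $F_N(0)-\inf F_N\le C_1N$.*

*(b) If $\|x\|\ge R$ or $y_N<1$, then $\|\nabla F_N(x)\|\ge1$.*

*(c) If $y_k<1/2$ for all $k>j$ and $x$ does not hit $j$, then $\nabla F_N(x)=\nabla F_j(x)$.*

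*(d) $\|\nabla F_j(x)-\nabla F_{j-1}(x)\|\le C_1$.*

*(e) Let $u_j$ move with velocity $\dot u$ on the unit sphere orthogonal to $u_1,\dots,u_{j-1}$. Then $\nabla F_j(x)$ has derivative $a(x)\dot u+\langle\dot u,x\rangle\nabla a(x)$, where the scalar function $a$ does not depend on $\dot u$ and satisfies $|a|\le C_1$ and $\|\nabla a\|\le C_1$.*

*Proof.* **(a)** Each summand of $A_j$ or $p_j$ is bounded, has bounded derivatives, and involves at most two coordinates. Each coordinate occurs in at most two summands. Hence $0\le A_j\le CN$, $|\partial A_j/\partial y_k|\le C$ and $\|\nabla A_j\|\le C\sqrt N$. Also, the second and third derivatives of $A_j$ and $p_j$ have operator norm at most $C$.

Since $p_j$ is nonnegative with bounded Hessian, $\|\nabla p_j\|^2\le Cp_j$. It follows that $P_j$ and

$$\nabla P_j=\Lambda e^{-p_j}\nabla p_j,\qquad \nabla^2P_j=\Lambda e^{-p_j}\big(\nabla^2p_j-\nabla p_j\nabla p_j^\top\big)$$

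are bounded by an absolute constant.

Put $q_j=\|\nabla G_j\|^2$, so that

$$\nabla q_j=2\nabla^2G_j\nabla G_j,\qquad \nabla^2q_j=2(\nabla^2G_j)^2+2\nabla^3G_j[\nabla G_j].$$

For $M\ge1$, both have norm at most $CM$ on $\{q_j\le2M^2\}$, and $\Gamma_j$ vanishes outside this set. Thus the value, gradient and Hessian of $\Gamma_jP_j$ are bounded by a constant $C_2$ that does not depend on $M$. Fix $M=C_2+1$.

The cutoff $\kappa=\chi(\|x\|^2/R^2)$ satisfies $\|\nabla\kappa\|\le C/R$ and $\|\nabla^2\kappa\|\le C/R^2$. For every $R\ge\sqrt N$, the function $V_j=\kappa(A_j+\Gamma_jP_j)$ therefore satisfies

$$0\le V_j\le CN,\qquad \|\nabla V_j\|\le C_3\sqrt N,\qquad \|\nabla^2V_j\|\le C,$$

with constants independent of $R$. Fix $R=(C_3+1)\sqrt N$. Since $F_j=\frac12\|x\|^2-V_j$, part (a) follows.

**(b)** If $\|x\|\ge R$, then $\|\nabla F_N\|\ge R-C_3\sqrt N\ge1$. If $\|x\|<R$ and $\|\nabla G_N\|>M$, then $\|\nabla F_N\|\ge M-C_2=1$.

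In the remaining case, $y_N<1$ and $\nabla F_N=\nabla G_N-\nabla P_N$. The terms containing $\alpha'$ or $\psi'$ contribute nonpositively to each coordinate. Dropping them, and setting $y_{N+1}=0$, we obtain

$$\langle u_k,\nabla F_N\rangle\le y_k-\Lambda'\beta'(y_k)\alpha(y_{k+1})-\Lambda e^{-p_N}\psi(y_{k-1})\phi'(y_k). \tag{9}$$

If some $y_k<-1$, the right side is below $-1$. Otherwise, let $r\in\{0,\dots,N-1\}$ be the last index with $y_r\ge1$. There are two cases.

- Suppose that $y_k<3$ for some $1\le k<r$, and take the last such $k$. Then $y_{k+1}\ge1$, so (9) is at most $3-\Lambda'\min_{[-1,3]}\beta'+\Lambda\max|\phi'|=-1$.
- Suppose that $y_k\ge3$ for all $1\le k<r$. Only the terms $k=r$ and $k=r+1$ can contribute to $p_N$, so $p_N\le2$. Take the first $k$ with $y_k<2$. Then $\psi(y_{k-1})=1$, so (9) is at most $2-\Lambda e^{-2}\min_{[-1,2]}\phi'=-1$.

**(c)** We may assume $j<N$. Near $x$ we have $A_N=A_j$, hence $\Gamma_N=\Gamma_j$, and also $p_N=p_j+\psi(y_j)\phi(y_{j+1})$. If $y_j<1$, then $p_N=p_j$ near $x$ and we are done.

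The vector $\nabla A_j$ lies in $\operatorname{span}(u_1,\dots,u_j)$, and its $u_j$-component is bounded in absolute value by a constant $C_4$. Therefore

$$\|\nabla G_j(x)\|\ge\operatorname{dist}\big(x,\operatorname{span}(u_1,\dots,u_{j-1})\big)-C_4 .$$

Fix $\rho=2M+C_4$. If the distance exceeds $\rho$, then $\Gamma_j=0$ near $x$, and again $F_N=F_j$ near $x$.

**(d)** The difference $A_j-A_{j-1}$ consists of at most one summand. This summand, $\Gamma_jP_j$, $\Gamma_{j-1}P_{j-1}$ and $\kappa$ all have bounded values and gradients.

**(e)** Write $\partial_k=\partial/\partial y_k$. By orthonormality,

$$q_j=\|x\|^2-2\sum_ky_k\,\partial_kA_j+\sum_k(\partial_kA_j)^2 .$$

Hence $F_j(x)=H(y_1,\dots,y_j,\|x\|^2)$ for a smooth function $H$ that does not depend on the frame. Let $a(x)=\partial_jH(y_1,\dots,y_j,\|x\|^2)$. The derivative of $F_j(x)$ along $\dot u$ is $a(x)\langle\dot u,x\rangle$. Taking the gradient in $x$ gives the stated formula.

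With $\|x\|^2$ held fixed in $\partial_j$, we have

$$a=-\kappa\big[\partial_jA_j+\Gamma_j\,\partial_jP_j+M^{-2}\chi'(q_j/M^2)\,P_j\,\partial_jq_j\big],$$

$$\partial_jq_j=-2\partial_jA_j-2\sum_k\langle u_k,\nabla G_j\rangle\,\partial_j\partial_kA_j .$$

The last sum has at most two nonzero terms. Thus $\partial_jq_j$ has bounded value and gradient on $\{q_j\le2M^2\}$, and $\chi'(q_j/M^2)$ vanishes outside this set. Every other factor in $a$ has bounded value and gradient everywhere. ∎

**The level-$j$ experiment.** The next two lemmas concern the following experiment, under Assumption 3 and the reductions of Section A.1.

Fix $u_1,\dots,u_{j-1}$ and the complete state of the algorithm at some moment in round $t$. Draw $u=u_j$ uniformly from the unit sphere orthogonal to these vectors. From that moment on, answer every query by $\nabla F_j(x)+\varsigma\xi$, including a query that is pending. Fix $t'\in[t,T]$, and put $I=[t,t'-1]$ and $s_i=s_i(I)$. Let $\Pi$ be the list of messages written from that moment until the end of $I$. Both $I$ and $\Pi$ may be empty.

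**Lemma A.2.** *The mutual information between $u$ and $\Pi$ satisfies $\mathsf I(u;\Pi)\le C\,d\,\Phi(I)/\nu$.*

*Proof.* **Factorization.** Fix a candidate transcript $\pi$, and run client $i$ alone, reading all messages from $\pi$. Its answers $o_i$ have a density $\varphi_i(o_i\mid u,\pi)$, which is a product of Gaussian transition densities. Let $\mathcal A_i(\pi)$ be the set of answer sequences for which its own messages agree with $\pi$. This set does not depend on $u$. Given $u$, the joint density of the transcript and all answers is

$$\prod_i\varphi_i(o_i\mid u,\pi)\,\mathbf 1\{o_i\in\mathcal A_i(\pi)\}. \tag{10}$$

In particular, $\mathbb P(\pi\mid u)=\prod_i\mu_i(\pi\mid u)$, where $\mu_i(\pi\mid u)=\int_{\mathcal A_i(\pi)}\varphi_i$. The same factorization holds for every prefix of the transcript.

Gaussian densities are positive, so the set of transcripts of positive probability does not depend on $u$. We restrict attention to this set.

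The oracle means and their $u$-derivatives are uniformly bounded on $\{\|x\|\le2R\}$, so we may differentiate under the integral. By Lemma A.1(e), $\nabla_{\mathbb S}\log\mathbb P(\Pi\mid u)$ is the tangential projection of $\varsigma^{-1}\sum_i\mathbb E[X_i+X_i'\mid\Pi,u]$, where

$$X_i=\sum_l a(x_l)\,\xi_l,\qquad X_i'=\sum_l\langle\nabla a(x_l),\xi_l\rangle\,x_l .$$

These sums run over the at most $K_is_i$ queries $x_l$ of client $i$ in $I$, with noise vectors $\xi_l$. In the next two steps we condition on $u$.

**Different clients are orthogonal.** Let $\Pi_{\le r}$ denote the first $r$ messages, and consider the martingale $W_{i,r}=\mathbb E[X_i+X_i'\mid\Pi_{\le r}]$, which starts at zero. Queries made after message $r$ contribute zero to $W_{i,r}$. By (10) for prefixes, appending a message of another client does not change the conditional law of client $i$'s earlier answers.

Thus $W_{i,r}=W_{i,r-1}$ unless client $i$ writes message $r$. The order of the writers is fixed, so the martingales of different clients have increments at disjoint times. Their final values are therefore orthogonal in $L^2$.

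**One client.** Both $X_i$ and $X_i'$ are sums of martingale differences. Since $\|x_l\|^2\le CN$,

$$\mathbb E\|X_i\|^2\le CK_is_id,\qquad \mathbb E\|X_i'\|^2\le CK_is_iN .$$

Now condition also on the noise of all other clients. Then $\Pi$ is determined by the bits of client $i$, so it takes at most $2^{B_is_i}$ values. The coefficients $a(x_l)$ are bounded and predictable, so for every $v\in\mathbb R^d$,

$$\mathbb E\,e^{\langle v,X_i\rangle}\le\exp\big(C_1^2K_is_i\|v\|^2/2\big).$$

For an event $\mathcal E$ of positive probability, Jensen's inequality gives $e^{\langle v,\mathbb E[X_i\mid\mathcal E]\rangle}\le\mathbb E e^{\langle v,X_i\rangle}/\mathbb P(\mathcal E)$. Optimizing over $v$ yields

$$\|\mathbb E[X_i\mid\mathcal E]\|^2\le2C_1^2K_is_i\log(1/\mathbb P(\mathcal E)).$$

Average this over the events $\{\Pi=\pi\}$, using that the entropy of $\Pi$ is at most $B_is_i\log2$. Then remove the conditioning on the other clients by Jensen's inequality. We obtain $\mathbb E\|\mathbb E[X_i\mid\Pi]\|^2\le CK_is_i\cdot B_is_i$.

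Since $N\le\min\{d,B_i\}$, the three bounds combine to give

$$\mathbb E\big\|\mathbb E[X_i+X_i'\mid\Pi]\big\|^2\le CK_is_i\min\{d,B_is_i\}=C\,d\,K_is_i\min\{1,s_i/\omega_i\}.$$

**Putting together.** By orthogonality, $\mathbb E\|\nabla_{\mathbb S}\log\mathbb P(\Pi\mid u)\|^2\le C\varsigma^{-2}d\,\Phi(I)$. Apply (5) to $p(u)=\mathbb P(\pi\mid u)$, with $k=d-j+1\ge d/2$, and sum over $\pi$. This gives $\mathsf I(u;\Pi)\le C\varsigma^{-2}\Phi(I)$. Finally, $\varsigma^{-2}=4d/\nu$. ∎

Lemma A.2 controls public information. The next lemma shows that adding private information does not let any client hit $j$.

**Lemma A.3.** *There is an absolute constant $c_1$, the reciprocal of a positive integer, such that the following holds. If $\Phi(I)<c_1\nu$, then with probability at least $1/2$ no query up to the end of round $t'$ hits $j$.*

*Proof.* Let $k_i\le K_i(s_i+1)$ be the number of queries of client $i$ in the experiment up to the end of round $t'$. If $s_i\ge\omega_i$, then $K_is_i\le\Phi(I)<c_1\nu$. Otherwise $K_is_i\le K_i\omega_i\le\nu/C_0$. Taking $C_0\ge1/c_1$, we have $k_i\le2c_1\nu$ in both cases.

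Put $\lambda=d/(20\rho^2)$. By (4), a point independent of $u$ hits $j$ with probability at most $e^{-5\lambda}$.

Let $\iota=\log(\mathbb P(\Pi\mid u)/\mathbb P(\Pi))$. Since $\mathbb Ee^{-\iota}=1$, the negative part of $\iota$ has mean at most $1$. By Lemma A.2, for $c_1$ small and $C_0$ large,

$$\mathbb P(\iota>\lambda)\le\frac{Cc_1d+1}{\lambda}\le\frac14 . \tag{11}$$

Fix a client $i$ with $k_i\ge1$, and let $O_i$ be its answers up to the end of round $t'$. Extend $\varphi_i$ and $\mathcal A_i$ to these answers, which does not change $\mu_i$. Define $\varphi_i^0$ and $\mu_i^0$ in the same way for the oracle $\nabla F_{j-1}+\varsigma\xi$, which does not involve $u$.

Let $\mathbb Q_i$ be the law under which $u$ is uniform and $(\Pi,O_i)$ is independent of $u$, with density

$$\mathbb P(\pi)\,\varphi_i^0(o\mid\pi)\,\mathbf 1\{o\in\mathcal A_i(\pi)\}/\mu_i^0(\pi).$$

The queries of client $i$ are functions of $(\Pi,O_i)$. Under $\mathbb Q_i$, the probability that one of them hits $j$ is therefore at most $k_ie^{-5\lambda}$.

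By (10), the true law of $(u,\Pi,O_i)$ has density $e^{\iota}U_iU_i'$ with respect to $\mathbb Q_i$, where

$$U_i=\frac{\varphi_i(O_i\mid u,\Pi)}{\varphi_i^0(O_i\mid\Pi)},\qquad U_i'=\frac{\mu_i^0(\Pi)}{\mu_i(\Pi\mid u)} .$$

We bound both factors under the true law. First,

$$\mathbb E[U_i'\mid u]=\sum_\pi\mu_i^0(\pi)\prod_{i'\ne i}\mu_{i'}(\pi\mid u)=1,$$

because the summand is the law of the transcript when only client $i$ has its oracle replaced. Second, put $v_l=(\nabla F_j-\nabla F_{j-1})(x_l)/\varsigma$. Then $\log U_i=\sum_l(\langle v_l,\xi_l\rangle+\|v_l\|^2/2)$. Lemma A.1(d) and successive conditioning give

$$\mathbb EU_i\le\exp(C_1^2k_i/\varsigma^2)\le\exp(8C_1^2c_1d)\le e^\lambda$$

for $c_1$ small.

By Markov's inequality, $U_i\le e^{2\lambda}$ and $U_i'\le e^\lambda$, except with probability at most $2e^{-\lambda}$. Changing measure,

$$\mathbb P(\text{client }i\text{ hits }j,\ \iota\le\lambda)\le2e^{-\lambda}+e^{4\lambda}k_ie^{-5\lambda}\le3k_ie^{-\lambda}.$$

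The sum over clients is at most $3Qe^{-\lambda}\le1/4$, by Assumption 3. Adding (11) completes the proof. ∎

**Lemma A.4.** *Fix an epoch of Algorithm 1 with the ideal compressor, and condition on its model $\theta$. Let client $i$ appear $s$ times, with compressor inputs $z_1,\dots,z_s$, and let $Y_i$ be the sum of its messages. Put $h_i=\nabla f_i(\theta)$ and $w_l=\sum_{k=0}^{l-1}(1-\delta_i)^k$. Then*

$$\mathbb E\|z_l\|^2\le2w_lK_i\sigma^2+2w_l^2K_i^2\|h_i\|^2,$$

$$\mathbb EY_i=Z_i(s)h_i,\qquad \mathbb E\|Y_i-\mathbb EY_i\|^2\le Z_i(s)\big(4\sigma^2+12K_i\omega_i\|h_i\|^2\big).$$

*Proof.* Drop the index $i$, and let $g_l$ and $e_l$ be the gradient sum and the updated error at appearance $l$. Write $g_l=Kh+\zeta_l$ and $\mathcal C(z_l)=\delta z_l+\eta_l$. The vectors $\zeta_1,\eta_1,\zeta_2,\eta_2,\dots$ are martingale differences, and

$$z_l=e_{l-1}+g_l,\qquad e_l=(1-\delta)z_l-\eta_l,\qquad e_0=0 .$$

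Thus $\mathbb Ee_{l-1}=(w_l-1)Kh$. With $z_0=0$, Proposition 1 gives

$$\mathbb E\|z_l\|^2\le(1-\delta)\,\mathbb E\|z_{l-1}\|^2+2K\sigma^2+2w_lK^2\|h\|^2 .$$

Since $w_l$ is increasing, unrolling this recursion proves the first claim.

Next, $Y=\sum_lg_l-e_s$ and $Z(s)=K\delta\sum_lw_l$. Unrolling the recursion for $e_s$ gives

$$Y=Z(s)h+\sum_{l=1}^s\big[\delta w_{s-l+1}\,\zeta_l+(1-\delta)^{s-l}\eta_l\big].$$

This proves the formula for the mean. We have $\delta w_l\le1$ and $\mathbb E\|\eta_l\|^2\le\delta(\mathbb E\|z_l\|^2+\sigma^2)$. By orthogonality, the variance is at most

$$\sum_{l=1}^s\delta w_lK\big(4\sigma^2+2w_lK\|h\|^2\big).$$

The last claim follows from $w_l\le1/\delta\le6\omega$. ∎

### A.4 Proof of Theorem 3: Partial Participation

For real $S>0$, define

$$\Psi(S)=S\min\Big\{1,\ \frac{\max\{\min\{S,\ell\},\ mS/n\}}{\omega}\Big\}.$$

The ratio $\Psi(S)/S$ is nondecreasing. The inequality $\Psi(S)\ge\tau$ holds exactly when $S\ge\tau$ and either $S\ge\max\{\sqrt{\omega\tau},\omega\tau/\ell\}$ or $S\ge\sqrt{n\omega\tau/m}$. Since $n\ge m$, it follows that $\Psi(S_\star)=\tau$. Recall also that $mK\tau=\nu$.

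We claim that every window $I$ of $S$ rounds satisfies

$$\Phi(I)\ge\tfrac18mK\Psi(S)\ \text{ always},\qquad \mathbb E\Phi(I)\le2mK\Psi(S). \tag{12}$$

To prove the first bound, write $\Phi(I)=K\sum_{t\in I}\sum_{i\in\mathcal M_t}\min\{1,s_i/\omega\}$, a sum of $mS$ terms. At least half of them have $s_i\ge mS/(2n)$. At least half have $s_i\ge\min\{S,\ell\}/4$, because only the two boundary sessions can meet $I$ in fewer rounds. The better of these two estimates gives the first bound.

For the second bound, use $\Phi(I)\le K\min\{mS,\sum_is_i^2/\omega\}$ and

$$\mathbb E\sum_is_i^2=\sum_{t,t'\in I}\mathbb E|\mathcal M_t\cap\mathcal M_{t'}|\le mS\big(\min\{S,\ell\}+mS/n\big).$$

**Upper bound.** By (12), every window of $\lceil8S_\star\rceil$ rounds has $\Phi\ge\nu$. Theorem 2 therefore applies to every realized schedule of length $T=1920\lceil80D\rceil\lceil8S_\star\rceil$.

**Lower bound.** We always have $\mathcal N\le T$. If $S_\star\ge1$, cut the schedule into blocks of $\lfloor S_\star\rfloor$ rounds, the last possibly shorter. Consider any family of disjoint windows with $\Phi\ge\nu$. Each block boundary is crossed by at most one of them. By (3), a block $I$ contains at most $\Phi(I)/\nu$ of them, and this bound has mean at most $2$ by (12). In all cases,

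$$\mathbb E\mathcal N\le3+\frac{6T}{\max\{1,S_\star\}} .$$

Suppose that $T\le c_0D\max\{1,S_\star\}/60$. Taking $C_0\ge30/c_0$, we get $\mathbb E\mathcal N\le c_0D/5$, so $\mathbb P(\mathcal N>c_0D)\le0.2$.

The distribution in Theorem 1 does not depend on the schedule, so we may apply that theorem conditionally on the schedule. The average success probability of any algorithm is at most $0.4$. Hence it is below $2/3$ on some instance. ∎

### A.5 Proof of Theorem 4: Heterogeneous Data

The bound on the number of rounds follows as in Sections A.2 and A.4, since it depends only on the schedule. We verify (7) for $n\ge2$; the case $n=1$ is covered by Theorem 2. Throughout, $\nu=\bar\sigma^2/\epsilon^2$, and Lemma A.4 holds with $\bar\sigma$ in place of $\sigma$.

Condition on the start of epoch $r$, and put $h_i=\nabla f_i(\theta_r)$ and $h=\nabla f(\theta_r)$. At the end of the epoch, let $\lambda_i=Z_i(s_i)/Z$. These weights sum to one. They are exchangeable, because the sampling and the stopping rule are symmetric in the clients.

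Given the schedule, $\hat g$ has mean $\sum_i\lambda_ih_i$. Since $\mathbb E\lambda_i=1/n$, we get $\mathbb E\hat g=h$. By Lemma A.4, the expected conditional variance is at most

$$\frac{4\bar\sigma^2+12K\omega(\|h\|^2+\sigma_g^2)}{80\nu}. \tag{13}$$

Exchangeability and $\sum_i(h_i-h)=0$ give

$$\mathbb E\Big\|\sum_i\lambda_i(h_i-h)\Big\|^2=\frac12\,\mathbb E(\lambda_1-\lambda_2)^2\sum_i\|h_i-h\|^2\le\frac{n\sigma_g^2}{2}\,\mathbb E\frac{K^2(s_1-s_2)^2}{Z^2}. \tag{14}$$

Each round increases $Z$ by at least $mK\delta$. The epoch therefore lasts at most $\bar S=\lceil80\nu/(mK\delta)\rceil$ rounds. At its end,

$$Z\ge\max\{80\nu,\ mK\delta\}\ge mK\delta\bar S/2 .$$

The difference $s_1-s_2$ is a martingale whose increments have second moment at most $2m/n$. Optional stopping gives $\mathbb E(s_1-s_2)^2\le2m\bar S/n$. Using $Z^2\ge80\nu\cdot mK\delta\bar S/2$ and $1/\delta\le6\omega$, we bound (14) by $12K\omega\sigma_g^2/(80\nu)$. Adding (13),

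$$\mathbb E\|\hat g-h\|^2\le\frac{8\bar\sigma^2+12K\omega\|h\|^2}{80\nu}\le\frac{\epsilon^2}{10}+\|h\|^2 .$$

This is (7), and (8) follows as before. Finally, $\|h_i\|^2\le n(\|h\|^2+\sigma_g^2)$ and $\sigma_g\le\bar\sigma$. The overflow bound of Section A.2 therefore grows by a factor $O(n)$, which is absorbed by the condition $\min\{B,d\}\ge C_0\log(nQ)$. ∎
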